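# Exact Approximation Thresholds for Offloading Task Graphs of Fixed Depth to a Mobile-Edge Cloud

Claude

*Autonomous unpublished manuscript*

**Abstract.** To offload an application, a mobile user must place each component of a task graph on the device or in the cloud. We study the contention-free model of Chen *et al.*, in which the delay is the length of a longest path. For every fixed depth $d\ge3$, we determine the best approximation ratio achievable in polynomial time, assuming $\mathrm P\ne\mathrm{NP}$. It is exactly $\lfloor(2d+1)/3\rfloor$ when the cloud is never slower than the device, and exactly $d-1$ for arbitrary execution times. We also give the exact ratio for every uniform rational cloud speed-up. We then consider minimizing resource occupancy under a deadline. If no virtual machine is slower than the device and the base-station has enough spare subchannels, the threshold is again $\lfloor(2d+1)/3\rfloor$. The algorithms are combinatorial, and the lower bounds are self-contained reductions from 3-SAT.

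## I. Introduction

Mobile-edge cloud computing lets a weak device borrow a nearby server. The benefit depends on how the application is divided. Moving a component to the cloud can shorten its execution, but every dependency between the two sites requires a wireless transmission.

Chen *et al.* [1] build a resource allocation framework on this decision. Each user partitions its task graph to minimize delay, and uses the result to find the smallest resource profile that meets its deadline. They compute the partition by backward induction and treat it as optimal. It need not be optimal, as Section II-B shows. Indeed, with arbitrary execution times the problem is NP-complete at depth three [2]. This raises the question of how well an efficient algorithm can solve the user's two problems.

We answer this question for every fixed depth $d$, where depth counts the components on a path other than the output. Let
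$$\tau_d=\left\lfloor\frac{2d+1}{3}\right\rfloor .$$
Our results are as follows. The lower bounds hold for each fixed $d\ge3$ and assume $\mathrm P\ne\mathrm{NP}$.

- *We find the delay threshold when the cloud is never slower than the device.* A peeling algorithm has ratio $\tau_d$, and no polynomial-time algorithm has a smaller ratio.

- *We find the threshold for every uniform speed-up.* Suppose that the cloud is $\sigma$ times faster on every component, as in [1], with $\sigma>1$ rational. The threshold is
$$
\rho(d,\sigma)=
\begin{cases}
\min\{\sigma,\tau_d\}, & d\not\equiv1 \pmod 3,\\[4pt]
\min\left\{\sigma,\ \tau_d,\ \max\left\{\tau_d-\dfrac{\tau_d-1}{\sigma},\ \dfrac{d\sigma}{\sigma+d-1}\right\}\right\}, & d\equiv1 \pmod 3.
\end{cases}
\tag{1}
$$
In particular, if $\sigma\le\lfloor2d/3\rfloor$, no efficient algorithm has a better worst-case ratio than never offloading.

- *We find the threshold for arbitrary execution times.* In this model, which is the one studied in [2], it is $d-1$.

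- *We find the threshold for resource occupancy.* Suppose that no virtual machine is slower than the device, and that the base-station has at least $\tau_d$ times as many subchannels as an optimal profile uses. Then the deadline can be met with at most $\tau_d$ times the optimal occupancy, and no smaller constant is achievable.

Section II gives the model and Section III the algorithms. Section IV proves a combinatorial theorem from which Section V derives the lower bounds. Section VI tabulates the thresholds, Section VII discusses related work, and Section VIII concludes.

## II. System Model

### A. Task Graph Model

A task graph is a directed acyclic graph $(\mathcal V,\mathcal E)$ whose only sink is the output $o$. It has *depth at most $d$* if every path contains at most $d$ components other than $o$.

Component $i$ takes time $t_i^m$ on the mobile device and $t_i^c$ in the cloud. Edge $(i,j)$ has transmission delay $w_{ij}$. These numbers are nonnegative rationals.

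A *partition* is a map $y:\mathcal V\to\{m,c\}$ with $y(o)=m$. An edge is *cut* if its endpoints are at different sites. The length of a path $P$ and the *delay* of $y$ are
$$
L_y(P)=\sum_{i\in P}t_i^{y(i)}+\sum_{\text{cut edges }(i,j)\text{ of }P}w_{ij},
\qquad Z(y)=\max_P L_y(P).
$$
Thus, as in the recursion of [1], independent computations and transmissions do not delay each other.

We consider three classes of execution times:

- *Arbitrary times:* there is no restriction.
- *Dominant cloud:* $t_i^c\le t_i^m$ for all $i$.
- *Uniform speed-up $\sigma$:* $t_i^m=\sigma t_i^c$ for all $i$, where $\sigma>1$ is rational.

### B. Problem Formulation

**Definition 1 (Task Graph Partition).** Find a partition of minimum delay. We denote this minimum by $Z^*$.

The backward induction of [1] fixes the site of each component before considering its predecessors. Consider the chain $1\to2\to o$ with $t_1^c=1$, $t_1^m=\sigma$, all other execution times zero, $w_{12}=\sigma$, and $w_{2o}=\eta>0$. Backward induction puts component 2 on the device and obtains delay $\sigma$. Offloading both components gives delay $1+\eta$. Its ratio therefore approaches $\sigma$ already at depth two.

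In the second problem, the user also chooses a number $q\in\{1,\dots,Q\}$ of subchannels and a virtual machine type $s$ of speed $F_s$. A component with workload $C_i$ has $t_i^m=C_i/F_0$ and $t_i^c=C_i/F_s$, where $F_0$ is the device speed. Transmission delays are their one-subchannel values divided by $q$. If the cloud has capacity $\bar F$, the occupancy of the profile is
$$\Phi(q,s)=q/Q+F_s/\bar F .$$

**Definition 2 (Resource-Efficient Offloading).** Given a deadline $\mathcal T$, find a profile $(q,s)$ and a partition of delay at most $\mathcal T$ that minimize $\Phi(q,s)$. An instance of depth at most $d$ is *well provisioned* if $F_s\ge F_0$ for all $s$ and some optimal profile $(q^*,s^*)$ satisfies $\tau_dq^*\le Q$.

## III. Approximate Computation Offloading

### A. Peeling Algorithm

A *partial placement* $p$ puts $o$ on the device and assigns sites to some other components. Define $L_p(P)$ as before, but charge each unplaced component $\min\{t_i^m,t_i^c\}$, and charge nothing for an edge with an unplaced endpoint. Put $Z(p)=\max_PL_p(P)$. Then $Z(p)\le Z(y)$ for every partition $y$ extending $p$.

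For a site $\ell$, let $\bar\ell$ be the other site. Write $p[i\to\ell]$ for $p$ extended by placing $i$ at $\ell$.

> **Algorithm 1: Peeling Toward Site $\ell$**
>
> 1. Let $p$ place only the output.
> 2. Record the partition that extends $p$ by putting all unplaced components at $\bar\ell$.
> 3. If all components are placed, return the best recorded partition.
> 4. Choose an unplaced $i$ maximizing $Z(p[i\to\bar\ell])$. Set $p\leftarrow p[i\to\ell]$ and go to Step 2.

One forward and one backward longest-path computation give all the values in Step 4. Hence the algorithm uses $\mathcal O(|\mathcal V|(|\mathcal V|+|\mathcal E|))$ operations, whatever the depth.

### B. Performance Analysis

**Lemma 1.** Algorithm 1 records a partition $y$, obtained from a partial placement $p$, such that every path $P$ satisfies $L_p(P)\le Z^*$ and
$$
L_y(P)=L_p(P)+\sum_{i\in P\text{ unplaced}}\delta_i,
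\qquad 0\le\delta_i\le Z^*-L_p(P),
\tag{2}
$$
where $\delta_i=L_{p[i\to\bar\ell]}(P)-L_p(P)$.

*Proof.* Let $y^*$ be optimal, and let $p$ be the last partial placement in the run that $y^*$ extends. Then $Z(p)\le Z^*$.

If $p$ is incomplete, the next chosen component is at $\bar\ell$ in $y^*$. The maximum in Step 4 is therefore at most $Z^*$, which bounds every $\delta_i$. The equality in (2) holds because $y$ cuts no edge between two unplaced components. ∎

**Theorem 1.** On task graphs of depth at most $d$, Task Graph Partition has a polynomial-time algorithm with ratio

- (a) $\tau_d$ for a dominant cloud;
- (b) $\rho(d,\sigma)$ for uniform speed-up $\sigma$;
- (c) $\max\{1,d-1\}$ for arbitrary times.

*Proof.* (a) Peel toward $m$ and apply Lemma 1. Unplaced components go to the cloud, where their execution times are smallest. Thus $\delta_i>0$ only if $i$ is adjacent on $P$ to a placed component.

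Suppose that $P$ has $z$ such unplaced components, and $b$ placed components other than $o$. Since $o$ has at most one neighbor on $P$, we have $z\le2b+1$. Also $z+b\le d$, so $z\le\tau_d$. By (2),
$$
L_y(P)\le L_p(P)+\tau_d\bigl(Z^*-L_p(P)\bigr)\le\tau_dZ^*. \tag{3}
$$

(b) Peel toward both sites and return the better result. Peeling toward $c$ first records the all-device partition, whose delay is at most $\sigma Z^*$. Together with (a), this gives ratio $\min\{\sigma,\tau_d\}$.

It remains to treat $d=3\kappa+1$ with $\kappa\ge1$, where $\tau_d=2\kappa+1$. If $\sigma\le2\kappa$, then $(\sigma-1)(\sigma-2\kappa)\le0$ gives $\sigma\le2\kappa+1-2\kappa/\sigma$, and we are done. Assume $\sigma>2\kappa$. The case $Z^*=0$ follows from (a), so scale to $Z^*=1$.

Apply Lemma 1 to peeling toward $c$. Fix a path $P$ with $b$ placed components other than $o$, and put $x=1-L_p(P)\in[0,1]$. There are at most $d-b$ unplaced components on $P$, and each has $\delta_i\le x$. At most $2b$ of them are adjacent on $P$ to a component in the cloud. The others have $\delta_i=(\sigma-1)t_i^c$, and these terms sum to at most $(\sigma-1)L_p(P)$. Hence
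$$
L_y(P)\le\min\{\,1+(d-b-1)x,\ \ \sigma(1-x)+2bx\,\}.
$$

If $b>\kappa$, the first expression is at most $2\kappa\le2\kappa+1-2\kappa/\sigma$.

Otherwise write $b=\kappa-j$ with $0\le j\le\kappa$. The first expression increases with $x$, the second decreases, and they agree at $x=(\sigma-1)/(\sigma+3j)$. Therefore
$$
L_y(P)\le1+\frac{(2\kappa+j)(\sigma-1)}{\sigma+3j}.
$$
The right side is monotone in $j$. Its values at $j=0$ and $j=\kappa$ are $2\kappa+1-2\kappa/\sigma$ and $d\sigma/(\sigma+d-1)$. These are the two terms in the maximum in (1).

(c) Call a path *short* if it has at most two components other than $o$. For a given $T$, requiring every short path to have length at most $T$ is a 2-SAT instance, which is solvable in polynomial time [4]. Each short path has at most four possible lengths. Among all these lengths, choose the smallest feasible $T$. Then $T\le Z^*$.

A path with $r\ge2$ components other than $o$ has its vertices and edges covered by $r-1$ short paths. The resulting partition therefore has delay at most $\max\{1,d-1\}T$. ∎

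### C. Resource-Efficient Offloading

**Theorem 2.** On well-provisioned instances of depth at most $d$, Resource-Efficient Offloading has a $\tau_d$-approximation that meets the deadline. Its running time is polynomial in $Q$ and the input size.

*Proof.* For each profile, peel toward $m$. Evaluate every recorded partition under every profile, and return the feasible pair of least occupancy.

Consider the run for $(q^*,s^*)$, where $Z^*\le\mathcal T$, and take $p$ and $y$ from Lemma 1. All placed components are on the device, so $L_p(P)$ consists only of execution time. Every $\delta_i$ consists only of transmission time, and by (3) their sum is at most $\tau_d(\mathcal T-L_p(P))$.

Using $\tau_dq^*$ subchannels divides this sum by $\tau_d$. Thus $y$ meets the deadline under $(\tau_dq^*,s^*)$. The occupancy of this profile is at most $\tau_d\Phi(q^*,s^*)$. ∎

## IV. Local Labelings of a Formula

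We now develop the tool for the lower bounds. In Section V, components will represent statements about a few variables of a formula, and a partition will label each statement true or false. Here we show that every labeling for an unsatisfiable formula contains one of four patterns. Each pattern will produce a long path.

### A. Definitions

Let $\varphi$ be a 3-CNF formula with no empty clause. A *level* is a set $W$ of its variables. Let $\Omega_W$ be the set of assignments to $W$ that satisfy all clauses whose variables lie in $W$. An *event* at level $W$ is a subset of $\Omega_W$, which we also view as a 0–1 function.

For $W\subseteq W'$, an event $a$ *lifts* to $\{\omega\in\Omega_{W'}:\omega|_W\in a\}$. Lifting commutes with all set operations, and we use the same symbol for an event and its lifts. We write $\Omega$ for the full event and $\oplus$ for symmetric difference.

An *$R$-labeling* assigns a label $f(a)\in\{0,1\}$ to every event at every level of size at most $R$, and is invariant under lifting among these levels.

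A *geodesic* is a sequence of sets $a_0,\dots,a_r$ whose differences $a_{i-1}\oplus a_i$ are pairwise disjoint. An *alternation* is a step at which the label changes. Deleting terms from a geodesic leaves a geodesic.

**Definition 3 (Tame Labeling).** An $R$-labeling is *$h$-tame* if the following hold at every level of size at most $R$.

- (T0) $f(\emptyset)=0$ and $f(\Omega)=1$.
- (T1) There are no $h$ pairwise disjoint events with label 1.
- (T2) There are no $h$ pairwise disjoint events whose complements have label 0.
- (T3) Every geodesic has fewer than $h$ alternations.

**Theorem 3.** For every $h\ge1$ there is an $R$ such that every formula with an $h$-tame $R$-labeling is satisfiable.

The rest of this section proves the theorem. We fix $h$ throughout. All constants and growth functions below may depend on $h$, but not on $\varphi$, $f$ or $R$.

### B. Two Auxiliary Lemmas

The first lemma is a special case of the combinatorial gap theorem of Barto and Kozik [3]. We include a short proof.

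**Lemma 2.** For every $k$ there is a number $\nu(k)$ with the following property. Suppose that every level $U$ with $|U|\le\nu(k)$ has a nonempty list $\Lambda(U)\subseteq\Omega_U$ of size at most $k$. Suppose also that restrictions of listed assignments are listed. Then $\varphi$ is satisfiable.

*Proof.* Put $\nu(0)=0$ and $\nu(k)=3\nu(k-1)+3$. We use induction on $k$, the case $k=0$ being vacuous. Call a value $b$ of a variable $x$ *persistent* if, for every $U$ with $|U|\le\nu(k-1)$, some member of $\Lambda(U\cup\{x\})$ has $x=b$.

If both values of some $x$ are persistent, set
$$\Lambda'(U)=\{\alpha|_U:\alpha\in\Lambda(U\cup\{x\}),\ \alpha(x)=0\}.$$
For $|U|\le\nu(k-1)$, these lists are nonempty, closed under restriction, and of size at most $k-1$. The induction hypothesis applies.

Otherwise, each variable $x$ has a value $b(x)$ and a level $U_x$ of size at most $\nu(k-1)$ such that all members of $\Lambda(U_x\cup\{x\})$ have $x=b(x)$. For a clause on $x,y,z$, take a member of $\Lambda(U_x\cup U_y\cup U_z\cup\{x,y,z\})$. It satisfies the clause and agrees with $b$ on $x,y,z$. Hence $b$ satisfies $\varphi$. ∎

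The second lemma says that, under (T3), overwriting one of many disjoint blocks rarely changes the label of a random set.

**Lemma 3.** For every integer $M\ge2$ and every $\varepsilon>0$ there is a number $K_0(M,\varepsilon)$ with the following property. Let $\psi$ be a 0–1 labeling of the subsets of a finite set, with fewer than $h$ alternations on every geodesic. Let $B_1,\dots,B_K$ be disjoint subsets with $K\ge K_0(M,\varepsilon)$, and let $\beta_j\subseteq B_j$. Let $N$ contain each element independently with probability $1/M$. Then, for an independent uniform index $j$,
$$\Pr\bigl[\psi(N)\ne\psi((N\setminus B_j)\cup\beta_j)\bigr]\le\varepsilon .$$

*Proof.* Give each element an independent uniform type $\theta\in\{1,\dots,M\}$, and let $N$ consist of the elements of type 1. For $1\le t<M$, define
$$
\begin{aligned}
N_j(t)&=\{\omega\in\beta_j:\theta(\omega)\le t\}\cup\{\omega\in B_j\setminus\beta_j:\theta(\omega)=1\},\\
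N'_j(t)&=\{\omega\in\beta_j:2\le\theta(\omega)\le t+1\}\cup\{\omega\in B_j\setminus\beta_j:\theta(\omega)=2\}.
\end{aligned}
$$
Put $N_j(M)=\beta_j$. Block $j$ is *in state $t$* when its content is $N_j(t)$. Thus state 1 is the original content and state $M$ is the overwritten content.

For $t<M$, the sequence $N_j(t),N_j(t+1),N'_j(t)$ is a geodesic, and its two ends have the same distribution. Suppose that $n$ blocks are in state $t$, and move them along these geodesics one after another. The whole walk is a geodesic, so it has fewer than $h$ alternations. Just before each block moves, the blocks are independent and have their original distributions. Taking expectations gives the following fact.

($*$) If $n$ blocks are in state $t$, then moving a uniformly random one to state $t+1$ changes $\psi$ with probability at most $h/n$.

Now consider the probability that $\psi$ changes when all blocks are in state 1 and a uniformly random one moves to state $t$. Let $D_t(K)$ be its supremum over all admissible $\psi$, all systems of at least $K$ blocks, and all fixed contents outside the blocks. By conditioning, this bound and ($*$) also hold for random outside contents that are independent of the types in the blocks.

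Clearly $D_1(K)=0$. We claim that for $1\le n<K$,
$$
D_{t+1}(K)\le2nD_t(K-n)+h/n. \tag{4}
$$
Choose a uniformly random sequence of distinct blocks $j_1,\dots,j_n$, and make the following moves:

1. Move $j_1,\dots,j_n$ from state 1 to state $t$, in this order.
2. Move $j_1$ to state $t+1$.
3. Return $j_n,\dots,j_2$ to state 1, in this order.

The net effect is to move one random block to state $t+1$.

For a move of $j_i$ in step 1 or step 3, condition on $j_1,\dots,j_{i-1}$ and regard those blocks as outside content. Then $j_i$ is uniform among at least $K-n$ remaining blocks, and the other remaining blocks are in state 1. This move changes $\psi$ with probability at most $D_t(K-n)$. For step 2, condition on the set $\{j_1,\dots,j_n\}$ and apply ($*$). A union bound proves (4).

Letting $K\to\infty$ and then $n\to\infty$ in (4) shows, by induction on $t$, that $D_t(K)\to0$. The case $t=M$ is the lemma. ∎

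### C. Stable Pairs

**Definition 4 (Stable Pair).** Let $u,v$ be events at level $W$, and let $|W|\le\mu\le R$. The pair $(u,v)$ is *$(k,\mu)$-stable* if $f(u)\ne f(v)$ and the following holds for each $z\in\{u,v\}$. At no level $W'\supseteq W$ with $|W'|\le\mu$ are there $k$ pairwise disjoint events $S\subseteq u\oplus v$ with $f(z\oplus S)\ne f(z)$.

A *growth function* is a nondecreasing map $g$ on the nonnegative integers with $g(n)\ge n$. The next lemma shows that, however we split the difference of a stable pair, one part contains the difference of another stable pair. It is important that $K$ does not depend on $g$.

**Lemma 4.** For all $k,A\ge1$ there is a $K$ such that, for every growth function $g$, there is a growth function $\gamma$ with the following property.

Let $f$ be an $R$-labeling satisfying (T3), and let $(u,v)$ be $(k,\gamma(|W|))$-stable at level $W$. Partition $G=u\oplus v$ into possibly empty events $G_1,\dots,G_A$ at level $W$. Then there are a level $W^*\supseteq W$ with $g(|W^*|)\le\gamma(|W|)$, an index $j$, and a $(K,g(|W^*|))$-stable pair $(u^*,v^*)$ at level $W^*$, such that
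$$u^*\oplus u\subseteq G\qquad\text{and}\qquad u^*\oplus v^*\subseteq G_j .$$

*Proof.* **Parameters.** Put $r=(A+1)h$ and $\varepsilon=1/(4r^2)$. Choose even integers $M_r,M_{r-1},\dots,M_1$, in this order, such that
$$M_i\ge k/\varepsilon,\qquad M_i/2\ge K_0(M_l,\varepsilon)\quad\text{for all }l>i .$$
Choose a positive integer $K\ge\max_lK_0(M_l,\varepsilon)$. Given $g$, let $\gamma$ be the $r$-fold iterate of the map $n\mapsto n+3^{2^n}g(n)$.

**Fixings and levels.** For $0\le j\le A$, put $z_j=u\oplus(G_1\cup\dots\cup G_j)$. Thus $z_0=u$ and $z_A=v$. A *fixing* $\pi$ is a partial map from $G$ to $\{0,1\}$, at some level containing $W$. Fixings lift in the same way as events. Write $z^\pi$ for the event $z$ overwritten by $\pi$.

We define levels $W=W_1\subseteq\dots\subseteq W_{r+1}$. Call a fixing $\pi$ at level $W_i$ *bad* if there are an index $j$, a level $W'\supseteq W_i$ with $|W'|\le g(|W_i|)$, and $K$ disjoint events $S\subseteq G\setminus\operatorname{dom}\pi$ at level $W'$ such that
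$$f(z_j^\pi\oplus S)\ne f(z_j^\pi).$$
Choose one such witness for each bad fixing. Let $W_{i+1}$ be the union of $W_i$ and all the witness levels.

There are at most $3^{2^{|W_i|}}$ fixings at level $W_i$. Hence, for $i\le r$, both $|W_{i+1}|$ and $g(|W_i|)$ are at most $\gamma(|W|)$.

**A random process.** Start with the empty fixing. Stage $i=1,\dots,r$ lifts the current fixing to level $W_i$ and extends it by two moves.

- *Noise move.* Give every element of $G$ at level $W_i$ a fresh independent uniform type in $\{1,\dots,M_i\}$. Fix the unfixed elements of type 1 to their values in $v$. Fix the unfixed elements of type 2 to their values in $u$. Call the result $\pi_i$.
- *Witness move.* If $\pi_i$ is bad, choose one of the $K$ events $S$ of its witness uniformly at random. Fix the elements of $S$ to their values in $z_j^{\pi_i}\oplus S$, where $j$ is the witness index. If $\pi_i$ is not bad, do nothing.

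Lift everything to $W_{r+1}$. A move changes only elements that it newly fixes. So, for each $j$, the successive events $z_j^\pi$ form a geodesic. Every bad $\pi_i$ produces an alternation on one of these $A+1$ geodesics. By (T3), this happens at most $(A+1)(h-1)<r$ times. Hence, in every outcome, some $\pi_i$ is not bad.

**The end labels survive.** We claim that, with positive probability,
$$
f(z_0^{\pi_i})=f(u)\quad\text{and}\quad f(z_A^{\pi_i})=f(v)\qquad\text{for all }i. \tag{5}
$$
Fix $i$ and work at level $W_i$. Let $N\subseteq G$ be the set of all elements that receive type 1 in stage $i$. Let $\pi^{(0)},\dots,\pi^{(2i-2)}$ be the successive fixings before this stage, starting with the empty one. They are independent of $N$, and
$$z_0^{\pi_i}=(u\oplus N)^{\pi^{(2i-2)}} .$$

The $M_i$ type classes are disjoint and identically distributed. By stability, fewer than $k$ of them change the label of $u$ when flipped. Thus
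$$\Pr[f(u\oplus N)\ne f(u)]\le k/M_i\le\varepsilon .$$

Now apply the $2i-2$ earlier moves to $u\oplus N$, one at a time. Consider one move, and condition on the fixing $\pi$ that precedes it. By (T3), the function
$$\psi(a)=f\bigl((u\oplus a)^\pi\bigr),\qquad a\subseteq G\setminus\operatorname{dom}\pi,$$
satisfies the hypothesis of Lemma 3.

A nontrivial witness move overwrites a uniformly random one of $K$ disjoint blocks. A noise move of a stage $l<i$ can be generated in the same way, with $M_l/2$ blocks. To see this, first draw the types and condition on them. Then choose $b\in\{1,\dots,M_l/2\}$ uniformly, and use the types $2b-1,2b$ in place of $1,2$. The resulting move has the same distribution as the original one.

In either case there are at least $K_0(M_i,\varepsilon)$ blocks. By Lemma 3, the move changes the label with probability at most $\varepsilon$. It follows that
$$\Pr[f(z_0^{\pi_i})\ne f(u)]\le(2i-1)\varepsilon .$$
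The same argument, using type 2, applies to $z_A$ and $v$. The total failure probability is at most $2r(2r-1)\varepsilon<1$, which proves the claim.

**Conclusion.** Take an outcome satisfying (5), and a stage $i$ for which $\pi=\pi_i$ is not bad. Since $f(u)\ne f(v)$, some $j$ has $f(z_{j-1}^\pi)\ne f(z_j^\pi)$. Put $u^*=z_{j-1}^\pi$, $v^*=z_j^\pi$ and $W^*=W_i$. Then $u^*\oplus v^*=G_j\setminus\operatorname{dom}\pi$ and $u^*\oplus u\subseteq G$. The pair is $(K,g(|W^*|))$-stable because $\pi$ is not bad. ∎

### D. From Stable Pairs to Alternations

**Lemma 5.** For all $s\ge0$ and $k\ge1$ there is a growth function $g$ with the following property. Let $\varphi$ be unsatisfiable, let $f$ be an $R$-labeling satisfying (T3), and let $(u,v)$ be $(k,g(|W|))$-stable at level $W$. Then some level $W'\supseteq W$ with $|W'|\le g(|W|)$ has a geodesic with at least $s$ alternations, all of whose terms $a$ satisfy $a\oplus u\subseteq u\oplus v$.

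*Proof.* We use induction on $s$, for all $k$ at once. For $s=0$, take $g(n)=n$ and the one-term geodesic $u$.

To pass from $s$ to $s+1$, put $\nu=\nu(2k)$ and $A=2^\nu$. Take $K$ from Lemma 4. Let $g'$ be the function given by the induction hypothesis for $(s,K)$, and let $\gamma$ be the function that Lemma 4 gives for $g'$. Define
$$g(n)=k\,\gamma(n+\nu).$$

Let $(u,v)$ be as in the statement. Put $G=u\oplus v$ and $\mu=\gamma(|W|+\nu)$. For $|U|\le\nu$ and $\alpha\in\Omega_U$, let $G_\alpha$ be the event $G\cap\{\alpha\}$ at level $W\cup U$. Call $\alpha$ *heavy* if, at some level containing $W\cup U$ and of size at most $\mu$, some $S\subseteq G_\alpha$ satisfies
$$f(u\oplus S)\ne f(u)\qquad\text{or}\qquad f(v\oplus S)\ne f(v).$$

Restrictions of heavy assignments are heavy. Moreover, each $U$ has fewer than $2k$ heavy assignments. Otherwise $k$ of them would have witnesses for the same endpoint, $u$ or $v$. These witnesses would be disjoint at the union of their levels, which has size at most $k\mu=g(|W|)$. This would contradict stability.

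Since $\varphi$ is unsatisfiable, Lemma 2 gives a level $U$ with $|U|\le\nu$ and no heavy assignment. The events $G_\alpha$, for $\alpha\in\Omega_U$, partition $G$ into at most $A$ parts. Apply Lemma 4 at level $W\cup U$. We obtain a $(K,g'(|W^*|))$-stable pair $(u^*,v^*)$ with
$$g'(|W^*|)\le\mu,\qquad u^*\oplus u\subseteq G,\qquad u^*\oplus v^*\subseteq G_\alpha$$
for some $\alpha\in\Omega_U$.

The induction hypothesis gives a geodesic $a_0,a_1,\dots$ with at least $s$ alternations, at a level containing $W^*$ and of size at most $\mu$. All its differences lie in $G_\alpha$, and all its terms agree with $u$ outside $G$. Define
$$b=(a_0\cap G_\alpha)\cup(u\setminus G_\alpha),\qquad b'=(a_0\cap G_\alpha)\cup(v\setminus G_\alpha).$$
Since $\alpha$ is not heavy, $f(b)=f(u)$ and $f(b')=f(v)$. One of these two labels differs from $f(a_0)$, and we prepend the corresponding event.

The new difference lies outside $G_\alpha$, so the sequence is still a geodesic. It has at least $s+1$ alternations, and its new term agrees with $u$ outside $G$. ∎

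*Proof of Theorem 3.* Take $g$ from Lemma 5 with $s=k=h$, and put $R=g(0)$. In an $h$-tame $R$-labeling, (T0)–(T2) say that $(\emptyset,\Omega)$ is $(h,R)$-stable at the empty level. If $\varphi$ were unsatisfiable, Lemma 5 would give a geodesic with $h$ alternations, contrary to (T3). ∎

## V. Computational Complexity of Offloading

### A. Construction of the Task Graph

Fix $d\ge3$ and a rational $\sigma>1$. Take $R$ from Theorem 3 with $h=d$. Given $\varphi$, we build a task graph from the events at levels of size at most $R$. Execution times and transmission delays are zero unless specified. Each device time is $\sigma$ times the corresponding cloud time.

Identify each event with its lifts, and take the equivalence relation that this generates. For each class, create a source component, called its *carrier*, with an edge to $o$.

A *test* is a sequence $(a_1,\dots,a_r)$ of events at one level, with $r\le d$. For each test, create a fresh path
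$$x_r\to\dots\to x_1\to o .$$
We say that $x_i$ has *position* $i$ and holds the event $a_i$. The output has position 0.

Connect the path to the carriers by edges of delay $d$, called *ties*:

- For $i<r$, add a tie from the carrier of $a_i$ to $x_i$.
- Create a fresh component $e$ with an edge to $o$. Add ties to $e$ from $x_r$ and from the carrier of $a_r$.

The graph has depth at most $d$. If no tie is cut, each $x_i$ is at the site of its carrier, and the delay is the largest length of a test path.

At every level we include all tests of the following four kinds.

**Test 0.** There are two tests. The first is $(\emptyset)$, with delay $d$ on its edge to $o$. The second is $(\Omega)$, with cloud time 1.

**Test 1.** Take pairwise disjoint events $S_1,\dots,S_d$. Position $i$ holds $\emptyset$ if $3\mid i$, and $S_i$ otherwise. A path edge has delay 1 if one of its endpoints, possibly $o$, has position divisible by 3. There are $d-\lfloor(d+1)/3\rfloor=\tau_d$ such edges.

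**Test 2.** Take pairwise disjoint events $S_1,\dots,S_d$ and an integer $b$ with $0\le b\le\lfloor(d+1)/3\rfloor$. The $b$ positions $2,5,\dots,3b-1$ are *anchors* and hold $\Omega$. Every other position $i\ge1$ holds $\Omega\setminus S_i$. Put
$$n_b=\max\{d-3b,0\},\qquad \xi_b=\frac{\sigma-1}{\sigma-1+n_b}.$$
Path edges incident with an anchor have delay $\xi_b$. The $n_b$ positions greater than $3b$ have cloud time $\xi_b/(\sigma-1)$.

**Test 3.** Take a geodesic $(a_1,\dots,a_d)$. The $d-1$ path edges not incident with $o$ have delay 1.

Since $R$ is a constant, there are polynomially many levels, each with a bounded number of events and tests. The construction takes polynomial time.

We record the length of a Test 2 path whose anchors are in the cloud. Its cloud times sum to $1-\xi_b$. Each non-anchor position on the device adds exactly $\xi_b$. A position at most $3b$ adds it through its edge to an anchor, and a later position adds it through slower execution. If $z$ of the positions $1,\dots,d$ are on the device, the length is therefore
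$$
1+(z-1)\xi_b. \tag{6}
$$

### B. Hardness of Task Graph Partition

**Theorem 4.** Fix $d\ge3$. On task graphs of depth at most $d$, it is NP-hard to distinguish $Z^*\le1$ from

- (a) $Z^*\ge\tau_d$, for a dominant cloud;
- (b) $Z^*\ge\rho(d,\sigma)$, for any fixed rational uniform speed-up $\sigma>1$;
- (c) $Z^*\ge d-1$, for arbitrary times.

Consequently, the ratios in Theorem 1 are optimal unless $\mathrm P=\mathrm{NP}$.

*Proof.* We begin with (b).

*Satisfiable formulas.* Let $\omega^*$ satisfy $\varphi$. Put the carrier of an event $a$ at level $W$ in the cloud exactly when $\omega^*|_W\in a$. This rule is invariant under lifting. Place the remaining components so that no tie is cut. Every test path then has length at most 1:

- In Test 0, the two lengths are 0 and 1.
- In Test 1, at most one position is in the cloud, and it touches at most one edge of delay 1.
- In Test 2, the anchors are in the cloud and at most one position is on the device, so (6) applies with $z\le1$.
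- In Test 3, $\omega^*|_W$ belongs to at most one difference, so at most one edge of delay 1 is cut.

*Unsatisfiable formulas.* Consider any partition. If it cuts a tie, its delay is at least $d\ge\rho(d,\sigma)$. Otherwise, give an event label 1 exactly when its carrier is in the cloud. This is an $R$-labeling, and by Theorem 3 it is not $d$-tame.

If (T0) fails, Test 0 gives delay at least $\min\{d,\sigma\}\ge\rho(d,\sigma)$. Assume that (T0) holds.

- If (T1) fails, some Test 1 path has all its edges of delay 1 cut. Its length is $\tau_d$.
- If (T3) fails, deleting terms gives a geodesic with $d$ terms that alternates at every step. Its Test 3 path has length $d-1\ge\tau_d$.
- If (T2) fails, then for every allowed $b$, some Test 2 path has all its non-anchors on the device. By (6), its length is $\lambda_b=1+(d-b-1)\xi_b$.

The first two lengths are at least $\rho(d,\sigma)$. It remains to check that some $\lambda_b$ is at least $\rho(d,\sigma)$.

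If $d\not\equiv1\pmod3$, take $b=\lfloor(d+1)/3\rfloor$. Then $\xi_b=1$ and $\lambda_b=d-b=\tau_d$. If $d=3\kappa+1$, then
$$\lambda_\kappa=\tau_d-\frac{\tau_d-1}{\sigma},\qquad\lambda_0=\frac{d\sigma}{\sigma+d-1},$$
and the larger of these is at least $\rho(d,\sigma)$ by (1). This proves (b).

For (a), take $\sigma=2d+1$. Then $d\sigma/(\sigma+d-1)=(2d+1)/3$, so $\rho(d,\sigma)=\tau_d$.

For (c), keep the ties, Test 3 and the test $(\emptyset)$, and change the other tests as follows.

- The test $(\Omega)$ has cloud time 0 and device time $d$.
- Test 1 becomes $(S_1,\dots,S_d)$, with cloud times 1, device times 0 and no path delays.
- Test 2 becomes $(\Omega\setminus S_1,\dots,\Omega\setminus S_d)$, with device times 1, cloud times 0 and no path delays.

A satisfying assignment again gives delay at most 1. A cut tie, or a failure of (T0), (T1) or (T2), gives delay at least $d$. A failure of (T3) gives delay at least $d-1$. ∎

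The bounds match because each test is the worst case of one algorithm. Test 0 corresponds to never offloading, Test 1 to peeling toward the device, Test 2 to peeling toward the cloud, and Test 3 to the 2-SAT algorithm.

### C. Hardness of Resource-Efficient Offloading

**Theorem 5.** Fix $d\ge3$, a rational $\sigma>1$, and $0<\varepsilon<1$. Unless $\mathrm P=\mathrm{NP}$, Resource-Efficient Offloading has no polynomial-time $(\tau_d-\varepsilon)$-approximation on well-provisioned instances of depth at most $d$. This holds even for constant $Q$ and one virtual machine type of speed $\sigma F_0$.

*Proof.* Use the graph of Section V-A, and regard its transmission delays as the one-subchannel values. Set $\mathcal T=1$ and $Q=\tau_d$. Choose $\bar F$ so large that
$$(\tau_d-\varepsilon)\left(\frac1Q+\frac{\sigma F_0}{\bar F}\right)<1 .$$

If $\varphi$ is satisfiable, one subchannel suffices, so the instance is well provisioned. A $(\tau_d-\varepsilon)$-approximation must then return a feasible partition with $q<\tau_d$.

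If $\varphi$ is unsatisfiable, no such partition exists. Indeed, the cases in the proof of Theorem 4 show that the delay with $q$ subchannels is at least
$$\min\left\{\frac dq,\ \sigma,\ \frac{\tau_d}q,\ \frac{d-1}q,\ \frac{d\sigma}{\sigma+d-1}\right\}.$$
The last term comes from Test 2 with $b=0$, whose path has no transmission delays. Every term exceeds 1 when $q<\tau_d$.

Running the approximation algorithm for its polynomial time bound and checking its output would therefore decide 3-SAT. ∎

## VI. Numerical Results

Table I evaluates the delay thresholds. Its entries are exact values from Theorems 1 and 4, and involve no simulation. The device and virtual machine speeds used in [1] give speed-ups between 5 and 40.

**Table I. Optimal polynomial-time ratios for delay, assuming $\mathrm P\ne\mathrm{NP}$**

| Depth $d$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|
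| Speed-up 5 | 1 | 2 | 2.6 | 3 | 4 | 4.2 | 5 | 5 | 5 |
| Speed-up 10 | 1 | 2 | 3 | 3 | 4 | 4.6 | 5 | 6 | 6.4 |
| Speed-up 40, or dominant cloud | 1 | 2 | 3 | 3 | 4 | 5 | 5 | 6 | 7 |
| Arbitrary times | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |

For example, at depth five and speed-up 40, backward induction can lose a factor arbitrarily close to 40, while peeling loses at most 3. The third row also gives the occupancy threshold for well-provisioned instances. By Theorem 5, that threshold is the same for every rational speed-up greater than one.

## VII. Related Work

The closest work is that of Ait Aba, Munier Kordon and Pallez [2], who study the longest-path objective on two unbounded resources with arbitrary execution times. They prove NP-completeness from depth three on, and give polynomial-time algorithms for depth two, trees and series-parallel graphs. To our knowledge, the best published inapproximability factor for this problem was the factor $3/2$ from their reduction. Theorems 1(c) and 4(c) give the exact factor $d-1$, and recover their tractability result at $d=2$. The occupancy objective is due to Chen *et al.* [1].

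Other positive results change the objective or restrict the graph. Stone [6] minimizes total execution and communication cost on two processors by a minimum cut. Kao *et al.* [7] give an approximation scheme for latency on tree-like task graphs. Ibrahim *et al.* [8] give exact partitioning algorithms parameterized by directed pathwidth.

For identical sequential machines with non-uniform communication delays, Davies *et al.* [5] and Guruswami *et al.* [9] prove super-constant hardness. Their instances rely on contention for machines, which is absent here. Forcing two components onto one site through expensive edges to a dummy successor is a device also used in [5].

Our lower bounds draw on promise constraint satisfaction [10], [11]. Creating a variable for each Boolean function of a bounded partial solution follows the reduction of Barto and Kozik [3], whose gap theorem contains Lemma 2. Conditions (T1) and (T2) correspond to the bounded antichain condition of Ficak *et al.* [12]. They combine that condition with small fixing sets, whereas task graph paths supply the alternation condition (T3). Stability is a local bound on block sensitivity in the sense of Nisan [13]. The peeling algorithm adapts the familiar propagation method for Horn formulas [14] to path lengths.

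## VIII. Conclusion

We determined the approximation threshold of device–cloud task graph partition at every fixed depth, in the contention-free model and assuming $\mathrm P\ne\mathrm{NP}$. The results cover uniform speed-ups, a dominant cloud, and arbitrary execution times. We also determined the threshold for resource occupancy on well-provisioned instances. In each case, peeling or 2-SAT attains the threshold.

Two questions remain for future work. The size of our reduction grows extremely quickly with $d$, so it does not give the thresholds when the depth grows polynomially with the graph. It would also be useful to find the exact thresholds when a user can divide one task graph among several clouds.
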